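# On the Limits of Over-Relaxation in the Large-Sample Iteration for Mixture Means

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $p=\sum_{i=1}^m\alpha_ip_i$ be a mixture of normal densities on $\mathbb R^n$, with proportions $\alpha_i>0$, means $\mu_i$, and nonsingular covariance matrices $\Sigma_i$. Suppose that the proportions and covariances are known, and that the means are to be estimated from independent observations $x_1,\dots,x_N$ with density $p$. The likelihood equations read $\bar\mu=M(\bar\mu)$, where $\bar\mu=(\mu_1,\dots,\mu_m)$ and

$$M_i(\bar\mu)=\sum_k x_k\frac{p_i(x_k)}{p(x_k)}\Big/\sum_k\frac{p_i(x_k)}{p(x_k)} .$$

They lead to the iteration

$$\bar\mu\ \longmapsto\ \bar\mu+\varepsilon\,(M(\bar\mu)-\bar\mu)\tag{1}$$

with step-size $\varepsilon>0$. For $\varepsilon=1$ this is the EM algorithm [2].

Walker [14] analyzed the case $\varepsilon=1$. He wrote the derivative of $M$, at a solution of the likelihood equations for all the parameters, as $I-Q$, proved that $\|Q\|<m$, and introduced the large-sample limit $Q^o$ of $Q$. In that limit, (1) is stable precisely when $\varepsilon<2/\|Q^o\|$.

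Peters and Walker [6] showed, for the iteration on all the parameters, that step-sizes between 0 and 2 give local convergence in large samples. Xu [16] and Salakhutdinov and Roweis [10] studied the acceleration obtained from step-sizes above 1. Work on rates of convergence, such as that of Ma, Xu, and Jordan [5], concerns the lower end of the spectrum.

This note asks the question opposite to Walker's lemma: *how small can $\|Q^o\|$ be?* Equivalently, how large a step can any mixture tolerate? We prove that every mixture satisfies

$$\|Q^o\|\ge m^{-2/n}.$$

Thus, with 1000 components in dimension 100, the step-size 2.3 is unstable whatever the proportions, means, and covariances may be.

For very large $m$, the answer depends on the covariance structure. Given $b\ge1$, take the infimum of $\|Q^o\|$ over all $n$ and all mixtures on $\mathbb R^n$ with at most $b^n$ components. We obtain the following values, where $c>0$ is an absolute constant.

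| Covariances | $1\le b\le\sqrt2$ | $b\to\infty$ |
|---|---|---|
| equal | $b^{-2}$ | decreases to $1/e$ |
| proportional | $b^{-2}$ | asymptotic to $1/(2\log b)$ |
| arbitrary | $b^{-2}$ | between $b^{-2}$ and $b^{-c}$ |

We also show that the supremum of the stable step-sizes, over all dimensions and all mixtures with at most $m$ components, is $4\log m+O(\log\log m)$. The exact exponent in the last entry of the table is not determined. All results concern $Q^o$, not the finite-sample operator $Q$.

For equal covariances, the bound $m^{-2/n}$ follows from Stam's inequality [11], applied to a common translation of the means. Barletta and Dytso [1] give further lower bounds on the Fisher information for such a translation. Our arguments allow unequal covariances and move the means separately.

## 2. Preliminary discussion.

From now on the parameters have their true values, and $C,c$ denote positive absolute constants which may change from line to line. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\gamma$ for the standard normal density on $\mathbb R^n$.

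Walker's inner product on $m$-tuples of vectors is $\langle v,v'\rangle=\sum_i\alpha_iv_i^T\Sigma_i^{-1}v_i'$. The operator $Q^o$ is symmetric for this inner product, with

$$\langle v,Q^ov\rangle=\int\Big(\sum_i\frac{\alpha_ip_i(x)}{p(x)}\,v_i^T\Sigma_i^{-1}(x-\mu_i)\Big)^2p(x)\,dx .$$

It is positive-definite when the components are distinct, since the coordinates of the functions $(x-\mu_i)p_i(x)$ are then linearly independent.

As in [14, Theorem 2], the derivative of (1) at the true means tends to $I-\varepsilon Q^o$ with probability 1. We call $\varepsilon$ *stable* if this limit has spectral radius less than 1. For distinct components, this means $\varepsilon<2/\|Q^o\|$. The gap between the spectral radius and 1 is at most $\varepsilon\lambda_{\min}(Q^o)$. Hence $2/\|Q^o\|$ also bounds the factor by which a constant step-size can enlarge the gap of the EM algorithm.

Write $\Sigma_i=L_iL_i^T$, with $L_i$ lower triangular and positive on the diagonal. Let $J$ equal $i$ with probability $\alpha_i$, let $Z$ be an independent standard normal vector, and set

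$$X=\mu_J+L_JZ .$$

Denote conditioning on $J=i$ by $E_i$ and $P_i$.

We shall use two inequalities repeatedly. For a scalar random variable $Y$ and an event $\mathcal E$,

$$|E[YZ]|^2\le E|Y|^2,\qquad |E[YZ1_{\mathcal E}]|^2\le(3P(\mathcal E))^{1/2}E|Y|^2 .\tag{2}$$

The first is Bessel's inequality. The second follows from two applications of the Cauchy–Schwarz inequality, since $E(a^TZ)^4=3$ for unit vectors $a$.

Give tuples $u=(u_1,\dots,u_m)$ the squared norm $\sum_i\alpha_i|u_i|^2$, and define a map into $L^2(p)$ by $Au=E[u_J^TZ\mid X]$.

**Lemma 1:** *$Q^o$ is isometrically equivalent to $A^*A$, and $\|Q^o\|$ is the least constant such that*

$$\sum_i\alpha_i\,|E_i[f(X)Z]|^2\le\|Q^o\|\;E|f(X)|^2\tag{3}$$

*for all real, or equivalently all complex, $f\in L^2(p)$.*

**Proof:** The substitution $v_i=L_iu_i$ is an isometry and turns $\langle v,Q^ov\rangle$ into $\|Au\|^2$. Moreover, $(A^*f)_i=E_i[f(X)Z]$ and $\|A^*A\|=\|A^*\|^2$. ∎

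By (2), $\|Q^o\|\le1$. The left side of (3) does not depend on the choice of square roots $L_i$, so $\|Q^o\|$ is invariant under affine changes of variable. It is also unchanged when identical components are merged, so we need not insist on distinct components below.

## 3. Necessary conditions for stability.

Each choice of $f$ in (3) gives a lower bound for $\|Q^o\|$. We begin with the coordinates of the triangular map of Rosenblatt [8] and Knothe [4]. Its Jacobian is used here much as in Talagrand [12] and Rioul [7].

**Theorem 1:** *For every mixture, the $n$ largest eigenvalues of $Q^o$ satisfy*

$$\lambda_1\cdots\lambda_n\ \ge\ \prod_i\alpha_i^{2\alpha_i}\ \ge\ m^{-2}.$$

*In particular, $\|Q^o\|\ge m^{-2/n}$.*

**Proof:** In this proof, subscripts on $x$, $X$, and $Z$ denote coordinates. Define

$$T_j(x)=\Phi^{-1}\big(P(X_j\le x_j\mid X_1=x_1,\dots,X_{j-1}=x_{j-1})\big).$$

The function $T_j$ is smooth and strictly increasing in $x_j$, and $T(X)$ is standard normal.

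Let $\Gamma=E[T(X)Z^T]$. The maps $\mathcal U:a\mapsto(a,\dots,a)$ and $\mathcal T:a\mapsto a^TT$ are isometric embeddings of $\mathbb R^n$, and $\Gamma=\mathcal T^*A\,\mathcal U$. Each singular value of $\Gamma$ is therefore at most the corresponding singular value of $A$. Thus

$$\lambda_1\cdots\lambda_n\ge(\det\Gamma)^2.$$

All the $L_i$ are lower triangular, so $T_j(X)$ depends only on $J,Z_1,\dots,Z_j$. Hence $\Gamma$ is triangular. Gaussian integration by parts, justified by Tonelli's theorem because the derivative is positive, gives $\Gamma_{jj}=ED_j$, where

$$D_j=\frac{\partial T_j(X)}{\partial Z_j}=(L_J)_{jj}\,\frac{p(X_j\mid X_1,\dots,X_{j-1})}{\phi(T_j(X))}.$$

Since $\det L_J=\gamma(Z)/p_J(X)$ and $p\ge\alpha_Jp_J$,

$$\prod_jD_j=\frac{p(X)}{p_J(X)}\,\frac{\gamma(Z)}{\gamma(T(X))}\ \ge\ \alpha_J\,\frac{\gamma(Z)}{\gamma(T(X))}.$$

Each $\log D_j$ is integrable, since the logarithms of the marginal densities of $p$ grow at most quadratically. As $Z$ and $T(X)$ have the same distribution, Jensen's inequality yields

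$$\log\det\Gamma\ \ge\ \sum_jE\log D_j\ \ge\ \sum_i\alpha_i\log\alpha_i\ \ge\ -\log m .\qquad∎$$

When $m^{1/n}$ is large, oscillating functions can do better. We use the identity

$$|E[e^{\mathrm i\omega Z_1}Z]|^2=\omega^2e^{-\omega^2}.\tag{4}$$

**Theorem 2:** *If the covariances are equal, then $\|Q^o\|\ge1/e$.*

**Proof:** We may assume $\Sigma_i=I$. Take $f(X)=e^{\mathrm iX_1}$ in (3), and apply (4). ∎

For proportional covariances, the right frequency depends on the component. However, the value of $p(X)$ determines that frequency up to a factor of about $m^{1/n}$, and we average over this range.

**Theorem 3:** *If the covariances are scalar multiples of one matrix, and $R=(\log m)/n$, then*

$$1/\|Q^o\|\le2R+C\log(2+R).$$

*For arbitrary covariances, the same inequality holds with $R=\log m$.*

**Proof:** For the first assertion, assume $\Sigma_i=e^{2t_i}I$. Set $t(x)=-\frac1n\log p(x)-\frac12\log2\pi$, so that

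$$t(X)-t_J=\frac1n\log\frac{p_J(X)}{p(X)}+\frac{|Z|^2}{2n}.$$

Fix $a\ge2$, and let $\mathcal E$ be the event that this quantity lies outside $[-a,R+a]$. We have

$$E\frac{p(X)}{p_J(X)}=1,\qquad E\frac{p_J(X)}{p(X)}\le m,\qquad Ee^{|Z|^2/4}=2^{n/2}.$$

Markov's inequality therefore gives

$$P(\mathcal E)\le e^{-na}+e^{-na/2}+2^{n/2}e^{-na/4}\le4e^{-a/4}.$$

For real $s$, put

$$f_s(X)=\exp(\mathrm ie^{-s}X_1)\;1\{-2a\le t(X)-s\le R+2a\}.$$

Then $\int E|f_s(X)|^2ds=R+4a$. If $|s-t_i|\le a$, the indicator equals 1 on $\{J=i\}\setminus\mathcal E$. For such $s$, (2) and (4) give

$$|E_i[f_s(X)Z]|\ge g(s-t_i)-P_i(\mathcal E)^{1/2},\qquad g(s)=\exp(-s-\tfrac12e^{-2s}).$$

Also,

$$\int_{-a}^ag^2=\tfrac12\big(\exp(-e^{-2a})-\exp(-e^{2a})\big)\ge\tfrac12-e^{-2a}.$$

Integrate (3) over $s$, and apply Minkowski's inequality on the pairs $(i,s)$ with $|s-t_i|\le a$. The result is

$$\big((R+4a)\|Q^o\|\big)^{1/2}\ge(\tfrac12-e^{-2a})^{1/2}-(8ae^{-a/4})^{1/2}.$$

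With $a=16\log(2+R)$, the right side is $2^{-1/2}-O(1/R)$. This proves the assertion for large $R$, and Theorem 1 covers bounded $R$.

For arbitrary covariances, restrict (3) to functions of $X_1=(\mu_J)_1+(L_J)_{11}Z_1$. This shows that $\|Q^o\|$ is at least the corresponding norm for a univariate mixture, to which the first assertion applies. ∎

## 4. Mixtures which admit large step-sizes.

We construct continuous mixtures first and then pass to finite ones by the following lemma, which is proved in the appendix. In it, $E_\theta$ and $P_\theta$ refer to a vector $X$ with normal density $p_\theta$ and standardization $Z$. All objects are assumed jointly measurable.

**Lemma 2:** *Let $\pi$ be a probability measure on a set of parameters $\theta$. To each $\theta$ attach a normal density $p_\theta$, a weight $w_\theta>0$, and a subset $\Omega_\theta$ of a fixed set $S\subseteq\mathbb R^n$. Let $\rho$ be a positive function, and put $h_\theta=w_\theta p_\theta/\rho$. Suppose that $B\ge1$, $0<\delta\le1/8$, and*

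*(i) $P_\theta(\Omega_\theta)\ge1-\delta$, and $h_\theta\le B$ on $\Omega_\theta$, for every $\theta$;*

*(ii) $\int\min(h_\theta(x),B)\,d\pi\ge1-2\delta$ for every $x\in S$;*

*(iii) $\int w_\theta\,|E_\theta[f(X)Z1_{\Omega_\theta}(X)]|^2d\pi\le\kappa\int f^2\rho$ for every real $f\in L^2(\rho)$.*

*If $m\ge32B\delta^{-2}\log(2mn)$, then some mixture of at most $m$ of the $p_\theta$ satisfies $\|Q^o\|^{1/2}\le\kappa^{1/2}+C\delta^{1/4}$.*

The first construction decomposes $\gamma$ into narrower spherical densities.

**Theorem 4:** *Let $\nu$ be a probability measure on $[s_0,1]$, where $s_0>0$, and let $b>s_0^{-1/2}$. There are mixtures on $\mathbb R^n$ with at most $b^n$ components, whose covariances are $sI$ with $s$ in the support of $\nu$, such that*

$$\limsup_{n\to\infty}\|Q^o\|\le\kappa(\nu):=\sup_{k\ge1}\int ks(1-s)^{k-1}d\nu(s),$$

*where $k$ ranges over the positive integers.*

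**Proof:** Let $s$ have law $\nu$, let $U$ and $Z$ be standard normal, and let all three be independent. Put

$$X=\sqrt{1-s}\,U+\sqrt s\,Z,\qquad Z'=\sqrt s\,U-\sqrt{1-s}\,Z.$$

Then $(s,X,Z')$ has the law of $(s,U,Z)$, and $U=\sqrt{1-s}\,X+\sqrt s\,Z'$. The conditional density $p_\theta$ of $X$ given $\theta=(s,U)$ satisfies

$$p_\theta(X)/\gamma(X)=s^{-n/2}e^{(|X|^2-|Z|^2)/2}=s^{-n/2}e^{(|U|^2-|Z'|^2)/2}.\tag{5}$$

Take $\rho=\gamma$ and $S=\{|x|^2\le n+n^{3/4}\}$. Let $\pi$ be the law of $\theta$ given $U\in S$, and set

$$w_\theta=P(U\in S),\qquad B=s_0^{-n/2}e^{n^{3/4}},\qquad\delta=6s_0^{-2}n^{-1/2}.$$

Let $\Omega_\theta$ be defined by $X\in S$ and $|Z|^2\ge n-n^{3/4}$.

Given $\theta$ with $U\in S$, the variable $|X|^2$ has mean at most $n+(1-s_0)n^{3/4}$ and variance at most $4n$. Chebyshev's inequality, applied to $|X|^2$ and $|Z|^2$, gives $P_\theta(\Omega_\theta)\ge1-\delta$. Together with (5), this proves (i).

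By symmetry, given $X=x\in S$, the probability that $U\in S$ and $|Z'|^2\ge n-n^{3/4}$ is at least $1-\delta$. Bayes' formula and the last expression in (5) now give (ii).

For (iii), let $f=\sum f_k$ be the expansion of a polynomial by Hermite degree. We have $E[f(X)Z\mid\theta]=\sqrt s\,E[\nabla f(X)\mid\theta]$ and $\int|\nabla f_k|^2\gamma=k\int f_k^2\gamma$. By Mehler's formula, the conditional expectation multiplies terms of degree $k-1$ by $(1-s)^{(k-1)/2}$. Hence

$$E\,\big|E[f(X)Z\mid\theta]\big|^2=\sum_{k\ge1}\int ks(1-s)^{k-1}d\nu\int f_k^2\gamma\ \le\ \kappa(\nu)\int f^2\gamma .$$

This extends to $L^2(\gamma)$ by continuity. By (2), condition (iii) holds with $\kappa^{1/2}=\kappa(\nu)^{1/2}+(3\delta)^{1/4}$. For large $n$, Lemma 2 applies with $m=\lfloor b^n\rfloor$. ∎

Three choices of $\nu$ are of interest. In each we let $s_0$ decrease to $b^{-2}$, the case $b=1$ being trivial.

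First, if $\nu$ is the unit mass at $s_0\ge1/2$, then $\kappa(\nu)=s_0$. With Theorem 1, this gives all three entries of the table for $b\le\sqrt2$.

Second, if $\nu$ is the unit mass at any $s_0$, then $\kappa(\nu)\le\sup_kks_0e^{-(k-1)s_0}\le e^{s_0-1}$. With Theorem 2, this gives the limit $1/e$.

Third, let $\nu$ be proportional to the sum of a unit mass at $s_0$ and the measure $ds/s$ on $[s_0,1]$. Then

$$\kappa(\nu)=\sup_k\frac{ks_0(1-s_0)^{k-1}+(1-s_0)^k}{1+\log(1/s_0)}=\frac1{1+\log(1/s_0)},$$

because the numerator is a binomial probability, equal to 1 for $k=1$. The infimum for proportional covariances is thus at most $1/(1+2\log b)$. By Theorem 3, it is asymptotic to $1/(2\log b)$.

One might expect the first assertion of Theorem 3 to hold for arbitrary covariances. Part (b) below shows that it does not. Its main components are thin plates tangent to a family of parallel quadrics. Their widths vary over many scales, which suppresses test functions oscillating along the quadrics. Curvature suppresses those oscillating across them.

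**Theorem 5:** *Let $k\ge1$, and let $K$ exceed an absolute constant. In each of the following cases there is a mixture on $\mathbb R^n$ with $\log m\le kK+Cn\log(nK)$ and the stated bound:*

*(a) $n=k$ and $\|Q^o\|\le1/(2K)+C/K^2$;*

*(b) $n=k^2+2k$ and $\|Q^o\|\le1/K+C/K^2$.*

**Proof:** We prove (b) first. Write $x=(x^1,x^2,x^3)\in\mathbb R^k\times\mathbb R^k\times\mathbb R^{k\times k}$, and define the volume-preserving bijection

$$\Psi(x)=\big(x^1,\ x^2,\ x^3-e^Kx^1(x^2)^T\big).$$

Given a center $a\in\mathbb R^n$ and a positive diagonal matrix $\Lambda$, consider the normal vector

$$X=\Psi^{-1}(a)+(\nabla\Psi^{-1})(a)\,\Lambda Z.$$

Its density is at most $1/\det\Lambda$, and direct substitution gives

$$\Psi(X)=a+D,\qquad D=\Psi(\Lambda Z).$$

We express all sets and functions in the coordinates $u=\Psi(x)$. In these coordinates, components with the same $\Lambda$ are translates of one another.

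A *plate* is a component with $\Lambda=\Lambda_t=\operatorname{diag}(e^{-t}I,\,e^{t-K}I,\,K^{-1}I)$ for some $t\in[0,K]$. Its displacement is

$$D_t=\big(e^{-t}Z^1,\ e^{t-K}Z^2,\ K^{-1}Z^3-Z^1(Z^2)^T\big).$$

*Step 1: a translation-invariant estimate.* We claim that, for $g\in L^2(\mathbb R^n)$,

$$\frac1K\int_0^K\!\!\int|E[g(a+D_t)Z]|^2\,da\,dt\le\kappa_0\int g^2,\qquad\kappa_0=\frac1K+\frac1{K^2}.\tag{6}$$

By Plancherel's theorem, it suffices to bound the average over $t$ of $|E[e^{\mathrm i\omega\cdot D_t}Z]|^2$ by $\kappa_0$ for each $\omega=(\omega^1,\omega^2,\omega^3)$. Put

$$H=\begin{pmatrix}0&\omega^3\\(\omega^3)^T&0\end{pmatrix},\qquad\zeta=(e^{-t}\omega^1,\,e^{t-K}\omega^2),$$

and let $\beta=\zeta^T(I+H^2)^{-1}\zeta$ and $\beta'=|\omega^3|^2/K^2$, with the Euclidean norm on matrix entries. For $Y=(Z^1,Z^2)$, diagonalizing $H$ gives

$$E\exp(\mathrm i\zeta^TY-\tfrac{\mathrm i}2Y^THY)=\det(I+\mathrm iH)^{-1/2}\exp\big(-\tfrac12\zeta^T(I+\mathrm iH)^{-1}\zeta\big).$$

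Differentiating in $\zeta$ and including the independent variable $Z^3$, we obtain

$$|E[e^{\mathrm i\omega\cdot D_t}Z]|^2=\frac{(\beta+\beta')e^{-\beta-\beta'}}{\det(I+\omega^3(\omega^3)^T)}\le\beta e^{-\beta}+K^{-2},$$

since the determinant is at least $1+|\omega^3|^2$.

The matrix $H^2$ is block diagonal. Hence $\beta=\beta_1+\beta_2$, where $\beta_1$ and $\beta_2$ are nonnegative constant multiples of $e^{-2t}$ and $e^{2t}$. We have $\beta e^{-\beta}\le\beta_1e^{-\beta_1}+\beta_2e^{-\beta_2}$, and each of these terms has integral at most $1/2$ over $t\in\mathbb R$. This proves (6).

*Step 2: restriction to bounded centers.* We taper the weights of the plates and cut them off at a finite radius. Near the cutoff, some very light additional components replace the missing density. Set

$$\delta=K^{-8},\quad\tau=\sqrt{2\log(2n/\delta)},\quad\Delta=200n\tau^2,\quad\ell=8\tau\Delta/\delta,\quad r=20n\tau\ell,$$

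$$\rho(u)=\exp(-\delta|u|_1/\Delta)=\exp(-8\tau|u|_1/\ell).$$

Then $P(|Z|_\infty>\tau)\le\delta$.

For $j=1,\dots,n$, define a *needle of type $j$* as follows. Start from $\Lambda_K$ if coordinate $j$ belongs to the second block, and from $\Lambda_0$ otherwise. Replace the $j$th diagonal entry by $\ell$, and divide all the others by $\ell$.

For both plates and needles, the product of an entry in the first block and an entry in the second is at most $e^{-K}$. Thus, when $|Z|_\infty\le10\tau$,

$$|D|_1\le\Delta\ \text{ for plates},\qquad|D-\ell Z_je_j|_1\le\Delta\ \text{ for needles of type }j,\tag{7}$$

where $e_j$ is the $j$th coordinate vector.

Under $\pi$, let $a$ be uniform on $\{|a|_1\le r\}$, a set of volume $V$. Independently choose, with probability $1/(n+1)$ each, either one of the needle types or a plate with $t$ uniform on $[0,K]$. Give plates the weight $w_\theta=(n+1)V\rho(a)$, and needles $e^{-20\tau^2}$ times this weight. Take

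$$\Omega_\theta=\{|Z|_\infty\le\tau\},\qquad S=\{|u|_1\le r+2\tau\ell\},\qquad B=(n+1)Ve^{kK}(K\ell)^ne^{81\tau^2}.$$

*Step 3: the hypotheses of Lemma 2.* Every component density is at most $e^{kK}(K\ell)^n$. By (7), $\Omega_\theta\subseteq S$, and $h_\theta\le B$ whenever $|Z|_\infty\le10\tau$. This gives (i).

For (ii), fix $u\in S$ and substitute $a=u-D$. Each of the $n+1$ families contributes at least

$$E\Big[\frac{\rho(u-D)}{\rho(u)}\;1\{|u-D|_1\le r,\ |Z|_\infty\le10\tau\}\Big],$$

multiplied by $e^{-20\tau^2}$ in the case of needles. If $|u|_1\le r-\Delta$, the plates contribute at least $e^{-\delta}(1-\delta)\ge1-2\delta$.

Otherwise $|u_j|\ge10\tau\ell$ for some $j$. Consider the event that $8\tau\le Z_j\operatorname{sign}u_j\le8\tau+1$ and all other coordinates of $Z$ have modulus at most $\tau$. On this event, needles of type $j$ satisfy

$$|u-D|_1\le|u|_1-8\tau\ell+\Delta\le r.$$

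Since $\tau\ge1$, their contribution is at least

$$e^{-20\tau^2}\,e^{64\tau^2-\delta}\,\tfrac12\phi(8\tau+1)\ge1 .$$

This proves (ii).

For (iii), note that $\rho(a)\le e^{16\tau^2}\rho(a+D)$ on the set $\Omega_\theta$ of a needle. By (2), all needles together contribute at most $ne^{-4\tau^2}\int f^2\rho\le\delta\int f^2\rho$.

For a plate, $|(\rho(a)/\rho(a+D))^{1/2}-1|\le\delta$ on $\Omega_\theta$. With $g=f\sqrt\rho$, (2) gives

$$\big|\sqrt{\rho(a)}\,E[f(a+D)Z1_{\Omega_\theta}]-E[g(a+D)Z]\big|\le\big(\delta+(3\delta)^{1/4}\big)\big(Eg(a+D)^2\big)^{1/2}.$$

Take $L^2$ norms in $(a,t)$ and use (6). Condition (iii) follows with $\kappa^{1/2}=\kappa_0^{1/2}+C\delta^{1/4}$.

Finally, $V\le(2r)^n$, so $\log B\le kK+Cn\log(nK)$. After enlarging $C$, the size condition of Lemma 2 is met by an integer $m$ with $\log m\le kK+Cn\log(nK)$. Since $\delta^{1/4}=K^{-2}$, (b) is proved.

For (a), delete the second and third blocks, so that $\Psi$ is the identity. Only $\beta_1$ remains in Step 1, and (6) holds with $\kappa_0=1/(2K)$. Steps 2 and 3 are unchanged. ∎

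**Corollary:** *For each $b\ge1$, there are a dimension $n$ and a mixture on $\mathbb R^n$ with at most $b^n$ components for which $\|Q^o\|\le b^{-c}$. Moreover, over all dimensions and all mixtures with at most $m$ components,*

$$\sup\ 2/\|Q^o\|=4\log m+O(\log\log m)\qquad(m\to\infty).$$

**Proof:** Taking $K=k$ large in Theorem 5(b) gives $m^{1/n}\le k^C$ and $\|Q^o\|\le2/k$. The choice $k=\lfloor b^{1/C}\rfloor$ proves the first assertion for large $b$. For bounded $b$, Theorem 4 shows that the infimum is at most $\max(b^{-2},1/2)$, which suffices after decreasing $c$.

In the second assertion, the upper bound is Theorem 3. The lower bound is Theorem 5(a), with $k=1$ and $K=\log m-C\log\log m$. ∎

Theorem 5(b) with $k=1$ gives mixtures on $\mathbb R^3$ with $\|Q^o\|\le(1+o(1))/\log m$, whereas proportional covariances force $\|Q^o\|\ge(3/2-o(1))/\log m$. Thus the proportionality hypothesis in Theorem 3 is needed already in dimension three.

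## Appendix

Here we prove Lemma 2. The argument combines the random selection of components in Wyner's covering argument [15] with Rudelson's method [9] for empirical operators. It uses the following inequality [13, Theorem 4.1.1]: for fixed symmetric $d\times d$ matrices $G_i$ and independent uniform signs,

$$E\Big\|\sum_i\pm G_i\Big\|\le\Big(2\log(2d)\,\Big\|\sum_iG_i^2\Big\|\Big)^{1/2}.\tag{8}$$

**Proof:** We may assume $\kappa\le1$. Draw $\theta_1,\dots,\theta_m$ independently from $\pi$, and put $\hat p=\frac1m\sum_iw_{\theta_i}p_{\theta_i}$. Both sides of (3) are linear in the proportions, so there is no need to normalize $\hat p$.

Let $G_\theta$ be the positive semi-definite operator on $L^2(\rho)$ with quadratic form

$$f\mapsto w_\theta\,|E_\theta[f(X)Z1_{\Omega_\theta}(X)]|^2.$$

It has rank at most $n$, and norm at most $B$ by (i) and (2). Its mean has norm at most $\kappa$ by (iii). Put $\bar G=\frac1m\sum_iG_{\theta_i}$ and $y=E\|\bar G\|$.

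Given the $\theta_i$, these operators act on a common space of dimension at most $mn$, and $\|\sum_iG_{\theta_i}^2\|\le Bm\|\bar G\|$. Symmetrization and (8) give

$$y\le\kappa+\frac2mE\Big\|\sum_i\pm G_{\theta_i}\Big\|\le\kappa+\Big(\frac{8B\log(2mn)}m\,y\Big)^{1/2}\le\kappa+\delta y^{1/2}.$$

Consequently $y^{1/2}\le\kappa^{1/2}+\delta$.

Next let $W=\{x\in S:\hat p(x)<(1-4\delta)\rho(x)\}$. Define $W_i\supseteq W$ in the same way, with the $i$th term of $\hat p$ omitted. For fixed $x\in S$, the sum

$$\sum_{j\ne i}\min(h_{\theta_j}(x),B)/B$$

has independent terms in $[0,1]$. By (ii) and $m\ge\delta^{-2}$, its mean is at least $(1-3\delta)m/B$. If $x\in W_i$, the sum is less than $1-\delta$ times its mean. The Chernoff–Hoeffding bound [3] therefore gives

$$P(x\in W_i)\le\exp(-\delta^2m/(4B))\le m^{-8}.$$

Since $W_i$ is independent of $\theta_i$, it follows that $E\sum_iP_{\theta_i}(W)\le m^{-7}\le\delta^2$. With probability at least $1-\delta$, then, $P_{\theta_i}(W)\le\delta$ for every $i$. Fix an outcome in this event for which $\|\bar G\|\le y/(1-\delta)$.

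Given $f\in L^2(\hat p)$, put $f_0=f1_{S\setminus W}$. Then $\int f_0^2\rho\le(1-4\delta)^{-1}\int f^2\hat p$, and for each $i$,

$$f=f_01_{\Omega_{\theta_i}}+f1_{\Omega_{\theta_i}^c\cup W}.$$

The last set has $P_{\theta_i}$-probability at most $2\delta$. Use the bound on $\bar G$ for the first term and (2) for the second. Minkowski's inequality yields

$$\Big(\frac1m\sum_iw_{\theta_i}|E_{\theta_i}[f(X)Z]|^2\Big)^{1/2}\le\Big[\frac{\kappa^{1/2}+\delta}{\sqrt{(1-\delta)(1-4\delta)}}+(6\delta)^{1/4}\Big]\Big(\int f^2\hat p\Big)^{1/2}.$$

The bracket is at most $\kappa^{1/2}+C\delta^{1/4}$, and Lemma 1 finishes the proof. ∎

## REFERENCES

1. L. Barletta and A. Dytso, "Fisher information and support complexity of Gaussian mixtures," arXiv:2610.21726 (2026).
2. A.P. Dempster, N.M. Laird, and D.B. Rubin, "Maximum likelihood from incomplete data via the EM algorithm," J. Roy. Statist. Soc. B 39 (1977), pp. 1-38.
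3. W. Hoeffding, "Probability inequalities for sums of bounded random variables," J. Amer. Statist. Assoc. 58 (1963), pp. 13-30.
4. H. Knothe, "Contributions to the theory of convex bodies," Michigan Math. J. 4 (1957), pp. 39-52.
5. J. Ma, L. Xu, and M.I. Jordan, "Asymptotic convergence rate of the EM algorithm for Gaussian mixtures," Neural Computation 12 (2000), pp. 2881-2907.
6. B.C. Peters and H.F. Walker, "An iterative procedure for obtaining maximum-likelihood estimates of the parameters for a mixture of normal distributions," SIAM J. Appl. Math. 35 (1978), pp. 362-378.
7. O. Rioul, "Yet another proof of the entropy power inequality," IEEE Trans. Inform. Theory 63 (2017), pp. 3595-3599.
8. M. Rosenblatt, "Remarks on a multivariate transformation," Ann. Math. Statist. 23 (1952), pp. 470-472.
9. M. Rudelson, "Random vectors in the isotropic position," J. Funct. Anal. 164 (1999), pp. 60-72.
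10. R. Salakhutdinov and S. Roweis, "Adaptive overrelaxed bound optimization methods," Proc. 20th International Conference on Machine Learning (2003), pp. 664-671.
11. A.J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," Information and Control 2 (1959), pp. 101-112.
12. M. Talagrand, "Transportation cost for Gaussian and other product measures," Geom. Funct. Anal. 6 (1996), pp. 587-600.
13. J.A. Tropp, "An introduction to matrix concentration inequalities," Found. Trends Mach. Learn. 8 (2015), pp. 1-230.
14. H.F. Walker, "On the numerical evaluation of the maximum-likelihood estimate of mixture means," Report 44, Department of Mathematics, University of Houston, 1975.
15. A.D. Wyner, "The common information of two dependent random variables," IEEE Trans. Inform. Theory 21 (1975), pp. 163-179.
16. L. Xu, "Comparative analysis on convergence rates of the EM algorithm and its two modifications for Gaussian mixtures," Neural Processing Letters 6 (1997), pp. 69-76.
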